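# How Fast May Adaptive Matrices Forget? A Sharp Threshold for Adaptive Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive gradient descent ascent methods of Huang, Wu and Hu build their matrices from moving averages with a forgetting factor $\varrho$, the $\beta_2$ of Adam. Their guarantees do not involve $\varrho$, and require the ascent stepsize to exceed the descent stepsize by a factor of order $\kappa^2$. We show that $\varrho$ decides whether this factor is necessary. Let $h$ be the ascent stepsize times the strong concavity modulus, and consider small stepsizes with a constant dual matrix. If $1-\varrho\le 4h$, the critical stepsize ratio lies between $\kappa-1$ and $\kappa$. If $1-\varrho=4\theta h$ for any fixed $\theta>1$, it jumps to order $\kappa^2$. We then prove that the jump disappears, for every $\varrho$, when the moving average is fed a projected residual instead of the sampled gradient. Our convergence theorem allows constraints, noise and full matrices for both variables. It lowers the leading gradient complexity of single-sample VR-AdaGDA from $\tilde O(\kappa^{4.5}\epsilon^{-3})$ to the optimal $O(\kappa^{1.5}\epsilon^{-3})$, after initial and final steps of lower-order cost.

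## 1 Introduction

We study the minimax problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y)=\mathbb E_\xi[f(x,y;\xi)],\tag{1}$$

on nonempty closed convex sets. The objective is $L$-smooth and $\mu$-strongly concave in $y$, and need not be convex in $x$. Write $\kappa=L/\mu$ and $F(x)=\max_{y\in\mathcal Y}f(x,y)$.

The VR-AdaGDA method of Huang, Wu and Hu (2023) descends with stepsize matrix $\eta\gamma A_t^{-1}$ and ascends with $\eta\lambda B_t^{-1}$, where $A_t\succeq\rho I$ and $B_t\preceq\hat bI$. Two numbers summarize these steps:

$$\tau=\frac{\lambda\rho}{\gamma\hat b},\qquad h=\frac{\mu\eta\lambda}{\hat b}.\tag{2}$$

The ratio $\tau$ compares the smallest ascent stepsize with the largest descent stepsize. The dual variable relaxes in about $1/h$ iterations.

The original analysis of VR-AdaGDA requires $\tau>12\kappa^2$. It uses only spectral bounds on the matrices, so it treats the value $\varrho=0.1$ from its experiments in the same way as Adam's default $0.999$. This suggests a question.

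> **How fast may the adaptive matrices forget before the method needs a larger stepsize ratio?**

**Table 1.** Critical ratio for small stepsizes, exact gradients and constant $B_t$ (Theorem 4).

| Input to the moving average | $\theta=(1-\varrho)/(4h)$ | Always converges | Can fail |
|---|---|---|---|
| gradient (original rule) | $\theta\le1$ | $\tau>\kappa$ | $\tau<\kappa-1$ |
| gradient (original rule) | $\theta>1$ | $\tau\ge9\kappa^2$ | $\tau\le c(\theta)\kappa^2$ |
| residual (Section 3.2) | any | $\tau>\kappa$ | $\tau<\kappa-1$ |

We make three contributions.

1. We locate the threshold exactly, at $1-\varrho=4h$. The counterexamples use the actual Adam accumulator started from zero. They occur both with exact gradients under constraints and with sampling noise on the whole space.
2. We introduce residual-fed matrices, which converge at every ratio $\tau>\kappa$ however fast they forget. They may be scalar, diagonal or full, and need no extra gradient evaluations.
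3. We obtain the leading complexity $O(\kappa^{1.5}\epsilon^{-3})$ for VR-AdaGDA with slowly forgetting or residual-fed matrices. The original bounds are $\tilde O(\kappa^{4.5}\epsilon^{-3})$ with batch size $O(1)$ and $\tilde O(\kappa^{3}\epsilon^{-3})$ with batch size $O(\kappa^3)$.

## 2 Related Works

### 2.1 Minimax Optimization Methods

Lin et al. (2020) proved global convergence of gradient descent ascent (GDA) at a ratio of order $\kappa^2$. Li et al. (2022) showed that order $\kappa$ is necessary and sufficient locally. Ha (2026) showed that order $\kappa^2$ is necessary for nonadaptive GDA when strong concavity is weakened to a Polyak–Łojasiewicz (PL) condition. In our counterexamples strong concavity holds, and adaptivity causes the failure.

The closest antecedent of our convergence proof is Seung (2019). He used kinetic energy plus a multiple of the objective as a Lyapunov function for the nonadaptive GDA flow. His relative convexity condition covers $\tau>\kappa$ after rescaling, so that idea is his. We determine what a changing metric does to this energy. To include constraints, we use the regularized gap function of Fukushima (1992).

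Under mean-squared smoothness, S. Zhang et al. (2026) proved a lower bound of order $\kappa^{1.5}\epsilon^{-3}$ for zero-respecting algorithms. H. Zhang et al. (2026) attained this order for Moreau-envelope stationarity with a nonadaptive damped extragradient method. The bounds we know for adaptive matrices, including those of Huang et al. (2025) under the PL condition, have at least cubic dependence on $\kappa$.

### 2.2 Adaptive Gradient Methods

In minimization, a small $\beta_2$ can make Adam diverge because its stepsize is correlated with the sampled gradient (Reddi et al., 2018; Y. Zhang et al., 2022). The mechanism here is different, since it also occurs with exact gradients. In games, Yang et al. (2022a) showed that adaptive stepsizes do not by themselves create timescale separation. Feng et al. (2026) studied the local convergence and implicit regularization of Adam.

Our residual-fed matrices use the variational description of adaptive matrices by Gupta et al. (2017), and a comparison in the style of Kalai and Vempala (2005). In minimization, Yuan et al. (2024) feed a corrected gradient to the accumulator, and Dimitrieski et al. (2026) use a Lyapunov function involving the RMSProp accumulator. Our counterexamples use classical first-order averaging (Sanders et al., 2007).

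### 2.3 Notations

Put $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $G=(\nabla_xf,-\nabla_yf)$. Superscripts $x,y$ select blocks, and $\|p\|_M^2=p^\top Mp$. Squares and square roots of vectors act entrywise. The maximizer of $f(x,\cdot)$ is $y^*(x)$. A point $z$ is *stationary* if $-G(z)$ belongs to the normal cone $\mathcal N_{\mathcal Z}(z)$.

## 3 Adaptive Gradient Descent Ascent Methods

### 3.1 VR-AdaGDA Algorithm

We use one momentum parameter $\alpha$ for both blocks, and one sample per iteration after the first batch.

**Algorithm 1** (VR-AdaGDA; Huang et al., 2023). Choose $z_1\in\mathcal Z$, and let $u_1$ average $q_1$ independent samples of $G(z_1;\xi)$. For $t\ge1$:

1. Form symmetric positive definite matrices $A_t,B_t$.
2. Set $\tilde z_{t+1}=\arg\min_{z\in\mathcal Z}\big\{\langle u_t,z\rangle+\frac1{2\gamma}\|x-x_t\|_{A_t}^2+\frac1{2\lambda}\|y-y_t\|_{B_t}^2\big\}$.
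3. Set $z_{t+1}=z_t+\eta(\tilde z_{t+1}-z_t)$, where $0<\eta\le1$.
4. Draw a fresh $\xi_{t+1}$ and set $u_{t+1}=G(z_{t+1};\xi_{t+1})+(1-\alpha)\big(u_t-G(z_t;\xi_{t+1})\big)$.

Line 4 is the STORM estimator (Cutkosky and Orabona, 2019). With exact gradients, $u_t=G(z_t)$ for every $\alpha$. The original Adam rule and dual rule are

$$\tilde v_t=\varrho\tilde v_{t-1}+(1-\varrho)\nabla_xf(z_t;\xi_t)^2,\quad \tilde v_0=0,\qquad A_t=\operatorname{diag}(\sqrt{\tilde v_t}+\rho),\tag{3}$$

$$b_t=\varrho b_{t-1}+(1-\varrho)\|\nabla_yf(z_t;\xi_t)\|,\quad b_0>0,\qquad B_t=(b_t+\rho)I.\tag{4}$$

### 3.2 Residual-Fed Matrices

Optimality in line 2 provides a normal vector

$$n_t=-u_t-\operatorname{diag}(A_t/\gamma,B_t/\lambda)(\tilde z_{t+1}-z_t)\in\mathcal N_{\mathcal Z}(\tilde z_{t+1}).$$

Set $n_0=0$ and define the *residual* $r_t=u_t+n_{t-1}$. It is available before line 1. Without constraints it equals $u_t$.

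Fix a set $\mathcal A$ of positive definite matrices, a penalty $\psi:\mathcal A\to[0,\infty)$ and $A_0\in\mathcal A$ with $\psi(A_0)=0$. We call $(A_t)$ *residual-fed* if, for some $\varrho\in[0,1)$ and $\Sigma_0=0$,

$$\Sigma_t=\varrho\Sigma_{t-1}+(1-\varrho)r_t^x(r_t^x)^\top,\qquad A_t\in\arg\min_{A\in\mathcal A}\{\operatorname{tr}(A^{-1}\Sigma_t)+\psi(A)\}.\tag{5}$$

The definition for $(B_t)$ uses $r_t^y$.

For example, let $\psi_0(a)=\int_\rho^a(1-\rho/v)^2dv$. On $[\rho,\infty)$, the function $s/a+\psi_0(a)$ decreases until $a=\sqrt s+\rho$ and then increases. Hence (5) includes the following rules, with or without upper clipping:

- rule (3) with $r_t^x$ in place of $\nabla_xf(z_t;\xi_t)$;
- the scalar rule $A_t=(\sqrt{\operatorname{tr}\Sigma_t}+\rho)I$;
- the full rule $A_t=\Sigma_t^{1/2}+\rho I$, by taking $\psi(A)=\operatorname{tr}\psi_0(A)$ and applying the trace rearrangement inequality.

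## 4 Convergence Analysis

All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 1.** The function $f$ is $C^1$ near $\mathcal Z$, each $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$, and $F^*=\inf_{\mathcal X}F>-\infty$.

**Assumption 2.** For some $L\ge\mu$ and all $z,z'\in\mathcal Z$, we have $\mathbb EG(z;\xi)=G(z)$ and
$$\mathbb E\|G(z;\xi)-G(z)\|^2\le\sigma^2,\qquad \mathbb E\|G(z;\xi)-G(z';\xi)\|^2\le L^2\|z-z'\|^2.$$

**Assumption 3.** The matrices $A_t,B_t$ depend only on samples drawn up to time $t$, and satisfy $A_t\succeq\rho I$ and $bI\preceq B_t\preceq\hat bI$ with $b>0$. There are $\theta_x\ge\kappa/\tau$ and $\theta_y\ge0$ with $\delta:=1-\theta_x-\theta_y>0$ such that:

- $(A_t)$ is residual-fed, or $A_{t+1}\succeq(1-2\theta_xh)A_t+2h(\kappa/\tau)\rho I$ for all $t$;
- $(B_t)$ is residual-fed, or $B_{t+1}\succeq(1-2\theta_yh)B_t$ for all $t$.

Only decreases of the matrices are restricted. Rule (3) gives $A_{t+1}-\rho I\succeq\sqrt\varrho\,(A_t-\rho I)$, and rule (4) gives $B_{t+1}\succeq\varrho B_t$. Upper clipping preserves both inequalities. For these rules we may therefore take

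$$\theta_x=\max\Big\{\frac\kappa\tau,\frac{1-\sqrt\varrho}{2h}\Big\},\qquad\theta_y=\frac{1-\varrho}{2h}.$$

If both sequences are residual-fed, we may take $\delta=1-\kappa/\tau$ for every $\varrho$.

### 4.2 Convergence Metrics

Put $\chi=\hat b/b$, $\mu_0=\mu/\chi$ and $a=\mu\lambda/\hat b$, so that $h=\eta a$. Define

$$p_t=\frac{\tilde z_{t+1}-z_t}{a},\qquad M_t=\operatorname{diag}\Big(\frac{\mu\tau}\rho A_t,\frac\mu{\hat b}B_t\Big),\qquad e_t=u_t-G(z_t).$$

Then $z_{t+1}=z_t+hp_t$ and $n_t=-u_t-M_tp_t$. Our metric is

$$\mathcal Q_t=\|p_t\|_{M_t}^2+\|e_t\|^2/\mu_0.$$

It controls stationarity, because

$$\operatorname{dist}\big(-G(\tilde z_{t+1}),\mathcal N_{\mathcal Z}(\tilde z_{t+1})\big)\le(La+\|M_t\|)\|p_t\|+\|e_t\|.\tag{6}$$

### 4.3 Convergence with Slow Forgetting or Residual Feeding

**Theorem 1.** Let Assumptions 1–3 hold, with $\lambda\le\hat b/\mu$ and $160(\chi\kappa h/\delta)^2\le\alpha\le h$. Then Algorithm 1 satisfies

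$$\frac1T\sum_{t=1}^T\mathbb E\mathcal Q_t\le\frac{8\Delta_1}{\delta hT}+\frac{208\chi\sigma^2}{\delta^2\mu}\Big(\alpha+\frac1{\alpha q_1T}\Big),$$

where $\Delta_1=F(x_1)-F^*+\frac1{2L}\|\nabla_xf(z_1)\|^2+\frac\chi{2\mu}\|\nabla_yf(z_1)\|^2$.

**Corollary 1.** Let Assumptions 1–2 hold without constraints and with $\sigma>0$. Start from $z_0$ with $F(x_0)-F^*\le\Delta$, where $\Delta>0$. Take $\tau=4\kappa$ and matrices satisfying Assumption 3 with $\theta_x=\theta_y=1/4$, $\chi=O(1)$ and $\|A_t\|=O(\rho)$. For sufficiently small $\epsilon$, Algorithm 1, preceded and followed by one inexact proximal step, returns $x$ with $\mathbb E\|\nabla F(x)\|^2\le\epsilon^2$ using

$$O\big(\kappa^{3/2}L\Delta\sigma\,\epsilon^{-3}+\kappa^4\sigma^2\epsilon^{-2}\big)$$

stochastic gradients in total. Here $h\asymp\epsilon/(\kappa^{3/2}\sigma)$ and $q_1\asymp\kappa\sigma^2/\epsilon^2$.

**Remark 1.** The corollary covers the clipped rules (3)–(4) with $1-\varrho\le h/2$, and clipped residual-fed rules with any $\varrho$. Its first term matches the $\Omega(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ bound of S. Zhang et al. (2026, Theorem 5.1). That bound holds for zero-respecting algorithms under the same assumptions on the problem, for $\kappa\ge8$ and small $\epsilon$.

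### 4.4 Nonconvergence with Fast Forgetting

In this subsection $A_t$ follows (3), and $B_t\equiv bI$ with $\hat b=b$. The positive parameters $L,\mu,\gamma,\lambda,\rho,b$ are arbitrary subject to the stated conditions. An *instance* is a problem satisfying Assumptions 1–2.

**Theorem 2.** For every $\theta_0>1$ there is $c>0$ with the following property. Suppose that $1\le\tau\le c\kappa^2$ and that either

- **(a)** $\eta$ is constant, $h\le c$ and $1-\varrho\ge4\theta_0h$; or
- **(b)** $\eta$ is replaced by any schedule $\eta_t$ with $h_t:=\eta_t\mu\lambda/b\le c(1-\varrho)$.

Then there are an instance with exact gradients and compact $\mathcal Z$, and a starting point, for which the iterates remain at a positive distance from the unique stationary point. The total dimension is at most eight, and $f$ restricted to $\mathcal Z$ is a convex-concave quadratic. In case (a), the instance and starting point depend on $\eta,\varrho$ only through $(1-\varrho)/h$.

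**Remark 2.** The proof also covers rule (4), with $b=b_0+\rho$ and one more dual coordinate. The schedules of Huang et al. (2023) satisfy $h_t\le1/(6\kappa)$. Thus, for any fixed $\varrho$ and large $\kappa$, part (b) shows that their ratio of order $\kappa^2$ is necessary for VR-AdaGDA.

Sampling noise can replace the constraints.

**Theorem 3.** For every $\theta>1$ there is $c>0$ such that, if $1\le\tau\le c\kappa^2$, there are an unconstrained instance on $\mathbb R\times\mathbb R$ with two equally likely samples, a starting point, and $c'>0$ with the following property. For all sufficiently small $h$, run Algorithm 1 with $1-\varrho=4\theta h$, $\alpha=h$ and $q_1\ge1/h$. With probability at least $1-e^{-c'/h}$, the first $\lfloor e^{c'/h}\rfloor$ iterates stay at distance at least $c'$ from the unique stationary point.

For $\theta<1$ and $\tau>\kappa$, the same tuning makes the average of $\mathbb E\mathcal Q_t$ equal to $O(h)$ after $h^{-2}$ iterations, by Theorem 1.

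### 4.5 The Sharp Threshold

Fix $L,\mu,\gamma,\lambda,\rho,b,\theta>0$ with $\lambda\le b/(6L)$ and $\tau\ge1$. Use exact gradients, $B_t\equiv bI$ and $1-\varrho=4\theta h$. Call this choice *reliable* if, on each instance with compact $\mathcal Z$ and for all sufficiently small $\eta$, every limit point of every run is stationary.

**Theorem 4.** For rule (3):

1. If $\theta\le1$, the choice is reliable when $\tau>\kappa$, and is not reliable when $\tau<\kappa-1$.
2. If $\theta>1$, it is reliable when $\tau\ge9\kappa^2$, and is not reliable when $\tau\le c(\theta)\kappa^2$, where $c(\theta)>0$ depends only on $\theta$.

For the residual-fed version of (3), the conclusion of part 1 holds for every $\theta$.

**Remark 3.** The constant $4$ has an informal explanation. On $\ell xy-\mu y^2/2$, GDA is an oscillator that loses a fraction $h$ of its energy per step. Forgetting raises the primal stepsize at rate up to $(1-\varrho)/2$. This acts on half of the energy, giving a gain of $(1-\varrho)/4$. The gain is never repaid if the accumulator is refilled when the primal velocity vanishes. Noise, or a gradient component normal to $\mathcal X$, can refill it at exactly those moments, whereas the residual cannot.

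## 5 Conclusions

The memory of the Adam accumulator must last at least a quarter of the dual relaxation time for VR-AdaGDA to work at ratio $\kappa$. With a shorter memory, the worst-case ratio is of order $\kappa^2$. Residual feeding removes this restriction, and either remedy gives the optimal leading complexity.

These are worst-case results for small stepsizes; in particular, Theorem 1 needs $h=O(\kappa^{-2})$. We have not shown that its condition on $\theta_y$ is sharp, and we have not analyzed the AdaGDA variant with basic momentum.

## A Appendix

We begin with two lemmas.

**Lemma 1.** A residual-fed sequence satisfies, for $t\ge1$,
$$\|r_t^x\|_{A_t^{-1}}^2+\psi(A_t)\le\|r_t^x\|_{A_{t-1}^{-1}}^2+\psi(A_{t-1}).$$

*Proof.* Let $J_t$ be the objective in (5). Then
$$J_t(A)-\varrho J_{t-1}(A)=(1-\varrho)\big(\|r_t^x\|_{A^{-1}}^2+\psi(A)\big).$$
Now use $J_t(A_t)\le J_t(A_{t-1})$ and $J_{t-1}(A_t)\ge J_{t-1}(A_{t-1})$. ∎

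**Lemma 2.** Let $\Phi$ be a continuous vector field on an open set $O$, and let $g_1,\dots,g_n\in C^1(O)$. Suppose that $\Omega=\{\zeta\in O:\max_ig_i(\zeta)\le0\}$ is compact, and that $\langle\nabla g_i,\Phi\rangle<0$ on $\Omega\cap\{g_i=0\}$. Then there is $\varepsilon>0$ such that $\zeta+h\Phi'\in\Omega$ whenever $\zeta\in\Omega$, $0\le h\le\varepsilon$ and $\|\Phi'-\Phi(\zeta)\|\le\varepsilon$.

*Proof.* By compactness, there is $\beta>0$ with $\langle\nabla g_i,\Phi\rangle\le-\beta$ on $\Omega\cap\{g_i\ge-\beta\}$. For small $\varepsilon$, the step stays in a fixed compact neighborhood of $\Omega$ inside $O$. If $g_i(\zeta)<-\beta$, then $g_i$ remains negative. Otherwise, uniform continuity of $\nabla g_i$ shows that $g_i$ decreases along the step. ∎

### A.1 Proof of Theorem 1

Write
$$X_t=\|p_t^x\|_{M_t^x}^2,\quad Y_t=\|p_t^y\|_{M_t^y}^2,\quad S_t=X_t+Y_t,\quad \varepsilon_t=\|e_t\|^2/\mu_0,\quad \bar\kappa=L/\mu_0.$$
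Let $\nu_t=\langle n_t,p_t\rangle$. Both block contributions to $\nu_t$ are nonnegative, since $z_t\in\mathcal Z$. The hypotheses give
$$M_t\succeq\mu_0I,\quad M_t^x\succeq\mu\tau I\succeq LI,\quad M_t^y\preceq\mu I,\quad a\le1,\quad h\le\delta^2/(160\bar\kappa^2).$$
Let $\mathbb E_t$ condition on the samples up to time $t$. These determine $z_{t+1}$.

**Step 1: energy under a change of metric.** Line 2 of the algorithm shows that

$$\mathcal K_t:=\max_{p:\,z_t+ap\in\mathcal Z}\big\{-\langle u_t,p\rangle-\tfrac12\|p\|_{M_t}^2\big\}=\tfrac12S_t+\nu_t.\tag{7}$$

If $z_{t+1}+ap\in\mathcal Z$, normality gives $a\langle n_t,p\rangle\le\langle n_t,\tilde z_{t+1}-z_{t+1}\rangle=a(1-\eta)\nu_t$. Substituting $u_{t+1}=r_{t+1}-n_t$ in (7) therefore gives

$$\mathcal K_{t+1}\le\tfrac12\|r_{t+1}\|_{M_{t+1}^{-1}}^2+(1-\eta)\nu_t.\tag{8}$$

Define $\Psi_t=\frac\rho{2\mu\tau}\psi^x(A_t)+\frac{\hat b}{2\mu}\psi^y(B_t)$, where $\psi^x,\psi^y$ are the penalties in (5). For a block that is not residual-fed, take its penalty to be zero. Put
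$$D=\operatorname{diag}(\theta_xM_t^x-LI,\ \theta_yM_t^y),\qquad M'=M_t-2hD.$$
Then $0\preceq D\preceq M_t$ and $M_t/2\preceq M'\preceq M_t$. We claim that

$$\tfrac12\|r_{t+1}\|_{M_{t+1}^{-1}}^2+\Psi_{t+1}\le\tfrac12\|r_{t+1}\|_{M'^{-1}}^2+\Psi_t.\tag{9}$$

On a residual-fed block, this follows from Lemma 1 and $M'\preceq M_t$. On any other block, Assumption 3 says exactly that $M_{t+1}\succeq M'$.

Let $\Delta u=u_{t+1}-u_t$. Since $r_{t+1}=(\Delta u-2hDp_t)-M'p_t$,
$$\tfrac12\|r_{t+1}\|_{M'^{-1}}^2=\tfrac12S_t+h\|p_t\|_D^2-\langle\Delta u,p_t\rangle+\tfrac12\|\Delta u-2hDp_t\|_{M'^{-1}}^2.$$
The last term is at most $2\|\Delta u\|^2/\mu_0+8h^2S_t$, because $DM_t^{-1}D\preceq M_t$. With (8) and (9), we obtain the pathwise inequality

$$\mathcal K_{t+1}+\Psi_{t+1}-\mathcal K_t-\Psi_t\le-\eta\nu_t+h\|p_t\|_D^2-\langle\Delta u,p_t\rangle+\frac2{\mu_0}\|\Delta u\|^2+8h^2S_t.\tag{10}$$

**Step 2: the estimator.** With $\xi=\xi_{t+1}$,
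$$\Delta u=[G(z_{t+1};\xi)-G(z_t;\xi)]+\alpha[G(z_t;\xi)-G(z_t)]-\alpha e_t.$$
Put $\Delta G=G(z_{t+1})-G(z_t)$. Assumption 2 gives

$$\mathbb E_t\Delta u=\Delta G-\alpha e_t,\qquad\frac2{\mu_0}\mathbb E_t\|\Delta u\|^2\le6\bar\kappa^2h^2S_t+6\alpha^2\varepsilon_t+\frac{6\alpha^2\sigma^2}{\mu_0}.\tag{11}$$

Also $e_{t+1}=(1-\alpha)e_t+\Xi_{t+1}$, where

$$\Xi_{t+1}=\alpha[G(z_{t+1};\xi)-G(z_{t+1})]+(1-\alpha)[G(z_{t+1};\xi)-G(z_t;\xi)-\Delta G]\tag{12}$$

has conditional mean zero. Hence

$$\mathbb E_t\varepsilon_{t+1}\le(1-\alpha)\varepsilon_t+2\bar\kappa^2h^2S_t+2\alpha^2\sigma^2/\mu_0.\tag{13}$$

**Step 3: the Lyapunov function.** The function $f+\frac L2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave, so its saddle operator is monotone. Thus $-\langle\Delta G,p_t\rangle\le h(L\|p_t^x\|^2-\mu\|p_t^y\|^2)$, and

$$h\|p_t\|_D^2-\langle\Delta G,p_t\rangle\le h\theta_xX_t-h(1-\theta_y)Y_t.\tag{14}$$

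Smoothness and $G(z_t)=-M_tp_t-n_t-e_t$ give

$$f(z_{t+1})-f(z_t)\le h\big(Y_t-X_t+\nu_t+\sqrt{\varepsilon_tS_t}\big)+\tfrac12\bar\kappa h^2S_t.\tag{15}$$

Set $\vartheta=\theta_x+\delta/2\in(0,1)$ and
$$V_t=\mathcal K_t+\Psi_t+\vartheta\,(f(z_t)-F^*)+\frac{10h}{\delta\alpha}\varepsilon_t.$$
Combine (10), (11) and (13)–(15). The coefficient of $\nu_t$ is $\vartheta h-\eta\le0$. The first-order coefficients of $X_t$ and $Y_t$ both equal $-h\delta/2$. Using $\alpha\le h$,

$$\mathbb E_tV_{t+1}-V_t\le\Big(-\frac{h\delta}2+15\bar\kappa^2h^2+\frac{20\bar\kappa^2h^3}{\delta\alpha}\Big)S_t+2h\sqrt{\varepsilon_tS_t}+\Big(6\alpha^2-\frac{10h}\delta\Big)\varepsilon_t+\frac{26h\alpha\sigma^2}{\delta\mu_0}.$$

Each positive term in the first bracket is at most $h\delta/8$. Moreover, $2h\sqrt{\varepsilon_tS_t}\le h\delta S_t/8+8h\varepsilon_t/\delta$ and $6\alpha^2\le h/\delta$. Therefore

$$\mathbb E_tV_{t+1}-V_t\le-\frac{h\delta}8\mathcal Q_t+\frac{26h\alpha\sigma^2}{\delta\mu_0}.\tag{16}$$

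**Step 4: endpoint bounds.** Let $w=y^*(x_t)-y_t$. The vector $p=(0,\vartheta w)$ is feasible in (7), since $a\vartheta\le1$. Strong concavity and $1-\vartheta\ge\delta/2$ give
$$\mathcal K_t-\vartheta(F(x_t)-f(z_t))\ge\frac{\vartheta(1-\vartheta)\mu}2\|w\|^2-\vartheta\|e_t\|\|w\|\ge-\frac{\varepsilon_t}\delta.$$
Hence $V_t\ge0$.

At $t=1$, drop the constraint in (7) and apply Lemma 1 to the residual-fed blocks. This gives $\mathcal K_1+\Psi_1\le\|u_1^x\|^2/(2L)+\|u_1^y\|^2/(2\mu_0)$. Since $\mathbb E\|e_1\|^2\le\sigma^2/q_1$,
$$\mathbb EV_1\le\Delta_1+\frac{11h\sigma^2}{\delta\alpha\mu_0q_1}.$$
Summing (16) proves the theorem. ∎

### A.2 Proof of Corollary 1

The passage between stationarity measures follows the proximal approach of Yang et al. (2022b). Put $\mathcal R(z)^2=\|\nabla_xf(z)\|^2+\kappa\|\nabla_yf(z)\|^2$. The function $\mathcal R$ is $\sqrt\kappa L$-Lipschitz, and $\nabla F$ is $2\kappa L$-Lipschitz (Lin et al., 2020).

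**The proximal step.** Given $z=(x,y)$, let $\hat z$ be the saddle point of $f(x',y')+L\|x'-x\|^2$. Then
$$\mathcal R(\hat z)=\|\nabla F(\hat x)\|=2L\|x-\hat x\|,\qquad F(\hat x)+L\|x-\hat x\|^2\le F(x).\tag{17}$$
Strong monotonicity gives $L\|x-\hat x\|^2+\mu\|y-\hat y\|^2\le\langle G(z),z-\hat z\rangle$. By Cauchy–Schwarz,
$$L\|x-\hat x\|^2+\mu\|y-\hat y\|^2\le\mathcal R(z)^2/L,\qquad\|\nabla F(\hat x)\|\le2\mathcal R(z).\tag{18}$$

The regularized operator is $\mu$-strongly monotone and $3L$-Lipschitz. Run stochastic GDA on it from $z$, with steps $s_j=2/(\mu(j+18\kappa^2))$. The mean squared distance $E_j$ to $\hat z$ obeys $E_{j+1}\le(1-\mu s_j)E_j+s_j^2\sigma^2$. Multiplying by $(j+18\kappa^2)(j+18\kappa^2-1)$ and summing yields
$$E_J\le\frac{324\kappa^4E_0}{J^2}+\frac{4\sigma^2}{\mu^2J}.$$
If $E_0$ stays bounded as $\epsilon\to0$, then $J=O(\kappa^4\sigma^2\epsilon^{-2})$ steps give $E_J\le(\epsilon/(8\kappa L))^2$ for small $\epsilon$.

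**The main run.** Apply this step to $z_0$, and call the result $z_1$. By (17) and the Lipschitz bounds, $\mathbb E\Delta_1=O(\Delta)$ once $\epsilon^2\le L\Delta$.

Without constraints, $u_t=-M_tp_t$. Since $\|M_t^x\|=O(L)$ and $M_t^y\preceq\mu I$, we have $\mathcal R(z_t)^2=O(L\mathcal Q_t)$. Take $\lambda=\hat b/\mu$ and
$$h=\frac{c_0\epsilon}{\kappa^{3/2}\sigma},\quad\alpha=640\chi^2\kappa^2h^2,\quad q_1=\lceil1/\alpha\rceil,\quad T=\Big\lceil\frac{CL\Delta}{h\epsilon^2}+\frac1\alpha\Big\rceil.$$
For a small constant $c_0$, the condition $\alpha\le h$ holds whenever $\epsilon\le\sigma/\sqrt\kappa$. By Theorem 1, a uniformly chosen iterate satisfies
$$\mathbb E\mathcal R^2=O\big(L\Delta/(hT)+\kappa\sigma^2\alpha\big).$$
This is at most $\epsilon^2/16$ for suitable $c_0$ and $C$.

Apply the proximal step to that iterate; (18) bounds its $E_0$. By (18), the output satisfies $(\mathbb E\|\nabla F(x)\|^2)^{1/2}\le\epsilon/2+\epsilon/4$. The total cost $O(J+q_1+T)$ is as claimed. ∎

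### A.3 Proof of Theorem 2

**Step 1: a common construction.** We will choose a matrix $U_0\in\mathbb R^{j\times n}$ with orthonormal columns, a smooth Lipschitz map $k:\mathbb R^n\to\mathbb R^j$, and $\omega>0$. These are chosen before $c$, and independently of $L,\mu,\gamma,\lambda,\rho,b$. Set
$$U=\tfrac1{\sqrt2}\begin{pmatrix}U_0\\-U_0\end{pmatrix},\qquad\ell=\omega\mu\sqrt\tau,\qquad\Lambda=C_0\rho/L,$$
with $C_0\ge3\operatorname{Lip}(k)$. For $x=(x',x'')\in\mathbb R^{2j}$, define

$$f(x,y)=\ell\langle U^\top x,y\rangle-\frac\mu2\|y\|^2+\rho\langle x'+x'',k(y/\Lambda)\rangle.\tag{19}$$

Let $\mathcal X$ be a centered ball in the range of $U$, and $\mathcal Y$ a centered ball in $\mathbb R^n$. The last term vanishes on $\mathcal Z$. Thus $f|_{\mathcal Z}$ is a convex-concave quadratic whose only stationary point is zero. On $\mathcal Z$,
$$\nabla_xf=\ell Uy+\rho\big(k(y/\Lambda),k(y/\Lambda)\big),\qquad\nabla_yf=\ell U^\top x-\mu y.$$
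The gradient has Lipschitz constant at most $\ell+\mu+L/2$ there. This is at most $L$ for small $c$, since $\ell/L\le\omega\sqrt c$ and $\mu/L\le\sqrt c$.

Rescale by $x=\Lambda U\bar x/\sqrt\tau$ and $y=\Lambda\bar y$, and drop the bars. We will show inductively that the rescaled iterates stay in a fixed bounded region. Choose the balls large enough that their boundaries are inactive in line 2 throughout that region. This choice does not depend on $\eta$. Constants in $O(\cdot)$ depend only on $U_0,k,\omega,C_0$ and the region.

Define
$$s_t=\varrho s_{t-1}+(1-\varrho)k(y_t)^2,\quad s_0=0,\qquad H(s)=U_0^\top\operatorname{diag}(1+\sqrt s)U_0\succeq I.$$
Since $\ell\Lambda/\rho=O(\sqrt c)$, each half of $\nabla_xf/\rho$ equals $k(y_t)+O(\sqrt c)$. The weights in the moving average sum to at most one. Minkowski's inequality therefore shows that each half of $\sqrt{\tilde v_t}/\rho$ equals $\sqrt{s_t}+O(\sqrt c)$. Hence $U^\top A_tU/\rho=H(s_t)+O(\sqrt c)$, and the algorithm becomes

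$$x_{t+1}=x_t-h_t\big(\omega H(s_t)^{-1}y_t+O(\sqrt c)\big),\qquad y_{t+1}=y_t+h_t(\omega x_t-y_t).\tag{20}$$

To cover rule (4), add a dual coordinate $y^0$ constrained to zero, and add $b_0y^0$ to (19). Then $\|\nabla_yf\|=b_0+O(\rho/\kappa)$, so $B_t=b(1+O(\sqrt c))I$. This adds $O(h_t\sqrt c)$ to the second update in (20). All arguments below tolerate that error.

**Step 2: a trapping region for fixed $\theta>1$.** Let $1-\varrho=4\theta h$. Take $j=n=1$, $U_0=1$ and $k=\sqrt K$, where
$$K(y)=2s_*+\frac N{1+y^2},\qquad s_*=\frac1{16\theta^2},\qquad s^*=N+3s_*.$$
We choose $N$ and then $\omega$ below. The recursion for $(x_t,y_t,s_t)$ is an Euler scheme, with vector-field error $O(\sqrt c+h)$, for

$$\dot x=-\frac{\omega y}m,\qquad\dot y=\omega x-y,\qquad\dot s=4\theta(K(y)-s),\qquad m=1+\sqrt s.\tag{21}$$

The field points strictly into $[s_*,s^*]$ at both endpoints. Write $\sqrt m\,x=R\cos\phi$ and $y=R\sin\phi$. Direct differentiation gives
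$$\frac{\dot m}m=\frac{2\theta(K-s)}{s+\sqrt s},\qquad\frac d{dt}\log R^2=\frac{\dot m}m\cos^2\phi-2\sin^2\phi,$$
$$\dot\phi=\frac\omega{\sqrt m}-\Big(1+\frac{\dot m}{2m}\Big)\sin\phi\cos\phi.$$

Because $\theta>1$, we can fix $\iota\in(0,1/2)$ with $\theta(1-2\iota)>1$. Put
$$W_-=\log R^2-(1-\iota)\log m,\qquad W_+=\log R^2,\qquad R_-=4/\iota.$$
The derivatives $\Gamma_\pm=\dot W_\pm$ are smooth functions of $(R,s,\phi)$ for $R,s>0$, and do not involve $\omega$. Let $\langle\cdot\rangle$ denote the mean over $\phi$ at fixed $R,s$. Then
$$(s+\sqrt s)\langle\Gamma_-\rangle=\big(\theta(1-2\iota)-1\big)s-\sqrt s+2\theta\langle K(\iota-\sin^2\phi)\rangle.\tag{22}$$

We have $\langle(1+R^2\sin^2\phi)^{-1}\rangle=(1+R^2)^{-1/2}$ and $\sin^2\phi/(1+R^2\sin^2\phi)\le R^{-2}$. For $R\ge R_-$, these give
$$\langle K(\iota-\sin^2\phi)\rangle\ge\frac{\iota N}{4R}-s_*.$$
On the surface $W_-=\log R_-^2$ with $s\in[s_*,s^*]$, we have $R_-\le R\le CN^{1/4}$, where $C$ is independent of $N\ge1$. The last term of (22) thus tends to infinity with $N$, uniformly on this surface. The sum of the other two terms is bounded below independently of $N$. Fix $N$ so that $\langle\Gamma_-\rangle>0$ on the surface.

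For the outer boundary,
$$\langle\Gamma_+\rangle=\frac{2\theta\langle K\cos^2\phi\rangle-\theta s}{s+\sqrt s}-1\le\frac{2\theta(s_*+N/R)}{\sqrt{s_*}}-1=-\frac12+\frac{8\theta^2N}R.$$
This is negative at $R_+=100R_-+32\theta^2N$.

Now remove the oscillating parts by setting
$$\widetilde W_\pm=W_\pm-\frac{\sqrt m}\omega\int_0^\phi(\Gamma_\pm-\langle\Gamma_\pm\rangle)\,d\phi'.$$
The integral is periodic in $\phi$. On the compact set $R_-/2\le R\le2R_+$, $s_*\le s\le s^*$, the quantities $\dot R$, $\dot s$ and $\dot\phi-\omega/\sqrt m$ are bounded independently of $\omega$. Hence, uniformly as $\omega\to\infty$,
$$\widetilde W_\pm-W_\pm\to0,\qquad\tfrac d{dt}\widetilde W_\pm-\langle\Gamma_\pm\rangle\to0.$$
Fix $\omega$ large. Then
$$\Omega=\big\{R_-/2<R<2R_+,\ \ s_*\le s\le s^*,\ \ \widetilde W_-\ge\log R_-^2,\ \ \widetilde W_+\le\log R_+^2\big\}$$
avoids neighborhoods of $R=R_-/2$ and $R=2R_+$, so it is compact. It satisfies Lemma 2. For small $c$, it is therefore invariant under the discrete recursion. It is bounded away from $(x,y)=0$.

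**Step 3: entry from a zero accumulator.** Start at $x_1=0$, $y_1=10R_-$. While $s_t<s_*$, we have $s_{t+1}-s_t\ge4\theta hs_*$. For small $h$, the accumulator reaches $s_*$ within $1/(3h)$ steps. During these steps $m_t=1+\sqrt{s_t}$ increases and remains below $2$.

With $m$ frozen, (21) gives $\frac d{dt}(mx^2+y^2)=-2y^2$. While $R\in[R_-,100R_-]$ and $c$ is small, each update of $(x,y)$ therefore multiplies $m_tx^2+y^2$ by a factor in $[e^{-3h},e^{3h}]$. Updating $m_t$ multiplies it by a factor in $[1,m_{t+1}/m_t]$. By induction,
$$100e^{-1}R_-^2\le R^2\le200eR_-^2$$
up to and including the first time that $s_t\ge s_*$. At that time $W_-\ge\log R_-^2+1$ and $W_+\le\log R_+^2-1$. For large $\omega$, the state lies in $\Omega$.

This proves nonconvergence for each fixed $\theta>1$. By Lemma 2, one construction and one $c$ work for all nearby values of $\theta$. Compactness gives a single $c$ on any interval $[\theta_0,\theta_1]$.

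**Step 4: very fast forgetting and arbitrary schedules.** Suppose $h_t\le c(1-\varrho)$. Take $n=2$, $j=3$ and $\omega=8$. Let $o_1,o_2,o_3$ be unit vectors at mutual angles $2\pi/3$, and give $U_0$ the rows $\sqrt{2/3}\,o_i^\top$. Every symmetric $2\times2$ matrix $H$ satisfies
$$H=U_0^\top\operatorname{diag}\big(2o_i^\top Ho_i-\tfrac12\operatorname{tr}H\big)_{i=1}^3U_0,\tag{23}$$
as one checks separately for $I$ and for traceless matrices.

Let $J$ be rotation by $\pi/2$, now put $R=\|y\|$, and define
$$P(y)=\frac14I-\frac{y(Jy)^\top+(Jy)y^\top}{16R^4}.$$
At $R=1$, the eigenvalues of $P^{-1}$ are $16/5$ and $16/3$. Its coefficients in (23) are therefore at least $32/15$. On a thin annulus around $R=1$, let $1+k_i(y)$ be these coefficients. Extend $k$ smoothly with compact support. On the annulus, $k_i>0$ and $H(k(y)^2)^{-1}=P(y)$.

Consider the system $\dot x=-8P(y)y$, $\dot y=8x-y$. It gives $\ddot y+\dot y+16y=4Jy/R^2$. In terms of the angular momentum $\Pi=\langle Jy,\dot y\rangle$,
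$$\dot\Pi=4-\Pi,\qquad\ddot R+\dot R+16R=\Pi^2/R^3.$$
The equilibrium $(R,\dot R,\Pi)=(1,0,4)$ has characteristic polynomial $(v+1)(v^2+v+64)$, whose roots have negative real parts. Take a small sublevel set of a strict quadratic Lyapunov function at this equilibrium. Its preimage $\Omega$ in $(x,y)$-space is compact, has $y$ in the annulus, and satisfies Lemma 2.

Start at a point with $(R,\dot R,\Pi)=(1,0,4)$. As long as the iterates stay in $\Omega$, the lag $E_t=\|s_t-k(y_t)^2\|$ obeys $E_{t+1}\le\varrho E_t+O(h_t)$. Hence $E_t=O(\varrho^t+c)$.

During the first $t_0=\lceil c^{-1/2}/(1-\varrho)\rceil$ steps, (20) moves the state by only $O(\sqrt c)$, so it stays in $\Omega$. Afterwards $E_t=O(e^{-1/\sqrt c}+c)$, so (20) is an Euler scheme for the system above with error $O(\sqrt c)$. Lemma 2 keeps the state in $\Omega$ forever, provided that $c$ is at most a universal constant $c_*$.

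This proves (b). It also proves (a) when $\theta\ge\theta_1:=\max\{\theta_0,1/(4c_*)\}$. Steps 2–3 cover $[\theta_0,\theta_1]$. ∎

### A.4 Proof of Theorem 3

Use $k,\omega,R_+$ and the starting point from Steps 2–3 of Appendix A.3. Let $\varphi$ be smooth and compactly supported, with $\varphi(v)=v$ on $[-3R_+,3R_+]$. For a uniform sign $\xi$, define in the original coordinates
$$f(x,y;\xi)=\ell xy-\frac\mu2y^2+\xi\rho\Lambda\,\varphi(x/\Lambda)\,k(y/\Lambda).$$
The noise has bounded gradient and Hessian $O(\rho/\Lambda)$. Taking $C_0$ large and then $c$ small gives Assumptions 1–2. The only stationary point is zero.

Rescale as before, with $U=1$. Since $\tau\ge1$, the region visited in Steps 2–3 lies where $\varphi$ is the identity. There $|\nabla_xf(z;\xi)|/\rho=k(y)+O(\sqrt c)$ for either sign. Thus (20) holds with an extra vector-field error bounded by a fixed multiple of $\|e_t\|$. Consequently, there is $\varepsilon'>0$, independent of $h$, such that Steps 2–3 apply as long as $\|e_t\|\le\varepsilon'$.

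Set the increments (12) to zero after the first violation of this bound. They remain martingale differences. Since $\alpha=h$ and the steps have length $O(h)$, they are bounded by $Ch$, with $C$ depending on the instance. In
$$e_t=(1-h)^{t-1}e_1+\sum_{i=2}^t(1-h)^{t-i}\Xi_i,$$
the squared bounds on the increments sum to $O(h)$. The independent terms of $e_1$ contribute $O(1/q_1)=O(h)$. Azuma's inequality, applied to both coordinates, bounds the probability that the first violation occurs at any given time by $4e^{-c''/h}$, for some $c''>0$. A union bound over $t\le e^{c'/h}$, with $c'$ small, completes the proof. ∎

### A.5 Proof of Theorem 4

**Reliability for $\theta\le1$ and $\tau>\kappa$.** On a compact instance, $A_t\preceq C\rho I$ for some $C\ge1$ independent of $\eta$. Put $\theta'=\max\{1,(1-\sqrt\varrho)/(2h)\}$, which tends to $1$ as $h\to0$. Rule (3) gives
$$A_{t+1}\succeq(1-2\theta'h)A_t+2\theta'h\rho I.$$
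Choose $\theta_x=1-(1-\kappa/\tau)/(2C)$ and $\theta_y=0$. For small $h$, we have $(\theta'-\theta_x)C\le\theta'-\kappa/\tau$, so Assumption 3 holds. Exact-gradient runs do not depend on $\alpha$, so take $\alpha=h$. Theorem 1 gives $\sum_t\mathcal Q_t<\infty$. By (6) and closedness of the graph of the normal cone, every limit point is stationary.

**Reliability of the residual-fed rule.** Theorem 1 applies for every $\varrho$, with $\theta_x=\kappa/\tau$ and $\theta_y=0$. It remains to bound $A_t$ in (6). We have $r_{t+1}=G(z_{t+1})-G(z_t)-M_tp_t$ and $\|M_tp_t\|^2\le\|M_t\|\mathcal Q_t$. Since $G$ and $\mathcal Q_t$ are bounded, $\|r_{t+1}\|^2\le C'(1+\|\tilde v_t\|_\infty^{1/2})$. The moving-average recursion then keeps $\tilde v_t$ bounded.

**Failure for $\tau<\kappa-1$.** This is the usual local obstruction (compare Li et al., 2022). Choose $\mu\tau<L'<L-\mu$, and $\ell>0$ with $\ell^2$ slightly larger than $L'\mu$. The function
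$$f=-\tfrac{L'}2x^2+\ell xy-\tfrac\mu2y^2$$
is $L$-smooth. On the box $|x|\le1$, $|y|\le2\ell/\mu$, its only stationary point is zero.

If $z_t\to0$, the constraints are eventually inactive and $A_t\to\rho$ under either rule. The update is then $z_{t+1}=(I+h(Q+o(1)))z_t$, where
$$Q=\begin{pmatrix}L'/(\mu\tau)&-\ell/(\mu\tau)\\ \ell/\mu&-1\end{pmatrix}.$$
This matrix has positive trace and determinant. Hence the update eventually expands a fixed norm, and convergence forces $z_t=0$ at a finite time. For small $h$, this is impossible from $z_1\ne0$, because $\|z_{t+1}-z_t\|\le h\kappa\|z_t\|$.

**The case $\theta>1$.** Failure for $\tau\le c(\theta)\kappa^2$ is Theorem 2(a). For reliability we use Lemmas 5 and 6 of Huang et al. (2023). Put $E_t=\|y_t-y^*(x_t)\|^2$. With exact gradients, $A_t\succeq\rho I$, $B_t=bI$, $\lambda\le b/(6L)$ and $\eta\gamma\le\rho/(2L(1+\kappa))$, they state that

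$$F(x_{t+1})-F(x_t)\le\frac{2\eta\gamma L^2}\rho E_t-\frac{\eta\rho}{2\gamma}\|\tilde x_{t+1}-x_t\|^2,$$

$$E_{t+1}\le\Big(1-\frac h4\Big)E_t-\frac{3\eta}4\|\tilde y_{t+1}-y_t\|^2+\frac{25\kappa^2\eta b}{6\mu\lambda}\|\tilde x_{t+1}-x_t\|^2.$$

Their hypotheses hold when $\tau\ge9\kappa^2$. Add $9\kappa L/\tau$ times the second inequality to the first. In the resulting increment of $F(x_t)+9\kappa LE_t/\tau$, the coefficient of $E_t$ is $-\eta\gamma L^2/(4\rho)$. The coefficient of $\|\tilde x_{t+1}-x_t\|^2$ is
$$-\frac{\eta\rho}{2\gamma}\Big(1-\frac{75\kappa^4}{\tau^2}\Big)<0.$$
Thus $\sum_t\|\tilde z_{t+1}-z_t\|^2<\infty$, and (6) shows that every limit point is stationary. ∎
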